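\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title{Exact Conformal Prediction for All Non-Explosive Linear Systems\\ with Stationary Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct prediction sets from one trajectory of length $T$ whose risk at time $T+1$ is at most the target level, with no additive error, for every linear system with at most $d$ states and spectral radius at most one. The system is unknown and may be partially observed, its initial state is arbitrary, and its disturbances need only be strictly stationary. The forecaster is arbitrary and may be trained on the same trajectory. First, we prove validity by showing that the trajectory lies within an observable distance of a stationary process. Next, we show that under white noise the sets converge to the oracle conditional intervals at rate $\tilde O(T^{-1/2})$, even when marginally stable dynamics have to be learned. Finally, we show that the minimax cost in length of this guarantee is $d/\sqrt T$ up to logarithms, and that the cost does not vanish if an explosive mode is allowed.
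\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns any point forecaster into a set predictor whose error on exchangeable data is at most a chosen level $\varepsilon$. A trajectory of a dynamical system is not exchangeable, and guarantees for a single trajectory usually take the form $\varepsilon$ plus a term that depends on the unknown system.

Lee and Matni~\cite{lee} study this problem for risk-controlling prediction sets (RCPS)~\cite{bates}. For asymptotically stationary, mixing data they bound the extra term through mixing coefficients. They point out that this excludes marginally stable linear systems. Their second bound applies to such systems, but it contains a discrepancy between past and future risk that is not observed and need not vanish. The excluded systems are basic ones: integrators and oscillators in control, and unit roots, trends and seasonality in forecasting. On these systems calibration really can fail. If the residuals drift as $1,2,3,\dots$, the next residual exceeds every quantile of the past.

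In this work, we show that the extra term can be removed from the marginal guarantee for all non-explosive linear systems at once. No mixing, ergodicity, moment or density assumption is needed. The main idea is that every such system is made stationary by a causal filter that is close to the identity. The filter is unknown, but its effect on the residuals can be bounded from the data, and we add this bound to the radius of the set.

Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:valid}, we introduce filtered RCPS and prove that its risk at a fixed time is at most $\varepsilon$ on this class of systems. The same algorithm controls the time-averaged loss on every deterministic sequence. See Theorem~\ref{thm:valid}. The main tool is an extrapolation inequality for linear recurrences, Proposition~\ref{prop:filter}.
\item In Section~\ref{sec:eff}, we show that under white noise the set lies, with high probability, between the oracle intervals of levels $\varepsilon$ and $\varepsilon-2\gamma$. Here $\gamma=\tilde O(d/\sqrt T)$ for a correct frozen forecaster. When the dynamics are learned by least squares, $\gamma=\tilde O(T^{-1/2})$ with polynomial dependence on dimension and none on conditioning. See Theorems~\ref{thm:frozen} and~\ref{thm:ls}.
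\item In Section~\ref{sec:lower}, we prove that the rate $d/\sqrt T$ and the restriction to non-explosive systems are both necessary. See Theorem~\ref{thm:lower}.
\end{itemize}

\subsection{Related Work}

\paragraph{Conformal prediction with dependent data.}
Fixed-time guarantees lose a term governed by mixing coefficients~\cite{oliveira,lee,zheng}, total variation distances~\cite{beyond}, switch coefficients~\cite{bp}, functional dependence~\cite{zhai}, or local stationarity~\cite{halk}. The bound of Barber and Pananjady~\cite{bp} is sharp for split CP on stationary $\beta$-mixing data, so removing the loss requires a different algorithm. Jiang et al.~\cite{lwo} allow stable forecasters trained on the calibration data. We know of no earlier nontrivial method that is exactly valid under unknown unit roots, trends and initial conditions with arbitrary stationary disturbances.

Online methods~\cite{aci,pid} control the time-averaged error on every sequence, and Gui et al.~\cite{gui} study what this constraint costs on iid data. A time average does not control the risk at a given time for a nonstationary process. Our backtest uses the same safeguard as~\cite{aci,pid}, which is to return the whole line after too many errors. Turning this into a fixed-time guarantee for \emph{stationary} data is elementary, and we claim no novelty for that step. Enclosing an ideal conformal set by means of a perturbation bound follows Ndiaye~\cite{ndiaye}.

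\paragraph{Filtering and learning without mixing.}
Small filters that reproduce the solutions of an unknown linear recurrence underlie the adaptive denoising theory of Nemirovski, Juditsky and coauthors~\cite{hjno}. The closest result is that of Ostrovskii~\cite{ostrovskii}. His causal filters of length $n$ have Euclidean norm of order $d/\sqrt n$ and Fourier $\ell_1$-norm of order $d^2/\sqrt n$, up to logarithms. Paired with the ordinary periodogram, they would give a margin of order $d^2/\sqrt n$. We use a multiscale periodogram and obtain the optimal $d/\sqrt n$. Prefiltering and Cayley--Hamilton arguments are also used to learn marginally stable systems in~\cite{sbr,ghai}. These works concern point estimation and regret rather than coverage.

\section{Problem Formulation}

Let $Z_t=(x_t,y_t)\in\R^{d_x}\times\R$, $t\ge1$, be a stochastic process, where $d_x=0$ is allowed. We observe $Z_{1:T}$ and $x_{T+1}$, and we must return a set $C$ for $y_{T+1}$. Fix a nondecreasing function $\ell:\R\to[0,B]$ that vanishes on $(-\infty,0]$, and write $\ell(y,C):=\ell(\operatorname{dist}(y,C))$. Miscoverage is the case $\ell(u)=\mathbf 1(u>0)$, $B=1$.

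A polynomial $h(z)=\sum_jh_jz^j$ acts on sequences as the causal filter $(hZ)_t:=\sum_jh_jZ_{t-j}$.

\begin{definition}[Process of order $d$]
For $d\ge1$, let $\mathcal X_d$ be the set of real polynomials $\chi(z)=\prod_{i=1}^d(1-p_iz)$ with $p_i\in\mathbb C$ and $|p_i|\le1$. A process $Z$ has \emph{order $d$} if $((\chi Z)_t)_{t>d}$ is strictly stationary for some $\chi\in\mathcal X_d$.
\end{definition}

Since $p_i=0$ is allowed, the classes grow with $d$ and contain every stationary process, linear or not.

\begin{example}[Non-explosive LTI]\label{ex:lti}
Consider the linear time-invariant (LTI) system
\[
\xi_{t+1}=A\xi_t+w_t,\qquad o_t=\Phi\xi_t+v_t,
\]
where $A\in\R^{d\times d}$ has spectral radius $\rho(A)\le1$, the process $(w_t,v_t)$ is strictly stationary, and $\xi_1$ is any random vector. Take $\chi(z)=\det(I-zA)$. By Cayley--Hamilton, $(\chi\xi)_t$ is a fixed linear function of $w_{t-d:t-1}$. Hence $o$ has order $d$. So does any fixed affine function of finitely many consecutive outputs, such as the residual of an affine forecaster. This covers ARIMA and cointegrated models, polynomial trends, and sinusoids of unknown frequency.
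\end{example}

Our goal is the marginal guarantee
\begin{equation}\label{eq:goal}
\E\,\ell(y_{T+1},C)\le\varepsilon\qquad\text{for every process of order }d,
\end{equation}
where only $d$ is known. When the noise is white we also want the conditional risk given the trajectory to be close to $\varepsilon$. We do not ask for the conditional guarantee on the whole class, because it would rule out efficiency.\footnote{Repeat a table of $T+1$ distinct numbers periodically, with a uniformly random phase. This process is stationary, and its conditional coverage given the past is $0$ or $1$. Averaging over an iid Gaussian table makes $y_{1:T+1}$ iid Gaussian. So a method that has positive conditional coverage with probability $1-\delta$ on every stationary process has miscoverage at most $\delta$ on Gaussian white noise.}

\subsection{Notation}

We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $\tilde O$ hides logarithms. The unit circle is $\mathbb T$. For a power series, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms of its coefficients. For a set $I$ of times, $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ are the Euclidean inner product and norm over $I$.

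\section{Filtered Risk-Controlling Prediction Sets}\label{sec:valid}

In this section, we prove~\eqref{eq:goal}. We first develop the filtering technique and a deterministic bound for backtests, and then state the algorithm.

\subsection{Preliminaries}

\begin{definition}[Multiscale periodogram and admissible filters]
For $s\in\R^n$, let
\[
\|s\|_*:=\sup_{|z|<1}\ (1-|z|)^{1/2}\Big|\sum_{j=1}^ns_jz^{j-1}\Big|.
\]
Let $\Lambda_{d,n}:=c_0\,d\log^2(n)/\sqrt n$, where $c_0$ is the universal constant of Proposition~\ref{prop:filter}. Let $\cH_{d,n}$ be the set of real polynomials $h$ of degree at most $n$ with $h_0=1$ and
\[
\Big|\sum_{j=1}^nh_js_j\Big|\le\Lambda_{d,n}\|s\|_*\qquad\text{for all }s\in\R^n.
\]
\end{definition}

The norm $\|\cdot\|_*$ is the largest normalized Fourier coefficient under any amount of exponential discounting. On white noise it is $O(\sqrt{\log n})$. Cauchy--Schwarz, and Parseval's identity on the circle $|z|=1-1/n$, give
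\begin{equation}\label{eq:norms}
\|s\|_*\le\|s\|_2\le3\sqrt n\,\|s\|_* .
\end{equation}
Taking $s_j=h_j$ shows that $\|h-1\|_2\le\Lambda_{d,n}$ for every $h\in\cH_{d,n}$.

\begin{proposition}[Filtering technique]\label{prop:filter}
There is a universal constant $c_0$ with the following property. If $n\ge3$ and $\Lambda_{d,n}\le1$, then for every $\chi\in\mathcal X_d$ there is a real polynomial $q$ of degree at most $n-d$ such that $\chi q\in\cH_{d,n}$.
\end{proposition}

The filter $\chi q$ removes the same nonstationarity as $\chi$, yet it moves white noise by only $\tilde O(d/\sqrt n)$. The proof puts a notch at each $p_i$, with a width adapted to the local density of the $p_i$.

\begin{proof}
Let $E$ be the space of real vectors $(s_0,\dots,s_n)$ with $\sum_{i=0}^d\chi_is_{j+i}=0$ for $0\le j\le n-d$. Write $s=(s_1,\dots,s_n)$. It suffices to prove that
\begin{equation}\label{eq:extrap}
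|s_0|\le\Lambda_{d,n}\|s\|_*\qquad\text{on }E.
\end{equation}
Indeed, by Hahn--Banach there is then $h\in\cH_{d,n}$ with $s_0=-\sum_{j\ge1}h_js_j$ on $E$. Thus $h\in E^\perp$, and $E^\perp$ is spanned by the polynomials $z^j\chi$ with $0\le j\le n-d$.

Let $M:=n/(1000\log^2n)$. Taking $c_0^2\ge1000$ ensures that $d^2\le M$. The implied constants below do not depend on $c_0$.

\emph{Step 1: the notch filter.} Let $N_i(r):=\#\{k:|p_k-p_i|\le r\}$, and let $\beta_i$ be the largest $r$ with $N_i(r)\ge Mr$. Then
\begin{equation}\label{eq:beta}
\frac1M\le\beta_i\le\frac dM,\qquad N_i(\beta_i)\ge M\beta_i,\qquad N_i(r)<Mr\ \text{ for }r>\beta_i .
\end{equation}
In particular $\sum_i\beta_i\le1$. Define
\[
\mu_i:=(1-\beta_i)p_i,\qquad\chi_\mu(z):=\prod_i(1-\mu_iz),\qquad F:=\chi/\chi_\mu=\sum_{j\ge0}F_jz^j.
\]
For $|z|\le1$, the factor $(1-p_iz)/(1-\mu_iz)$ has modulus at most $2/(2-\beta_i)\le\exp(\beta_i)$. So $F$, and any product of a subset of its factors, is bounded by $3$. Also $|1-\mu_iz|\ge\beta_i$, which gives
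\begin{equation}\label{eq:dist}
|1-p_iz|+\beta_i\le3|1-\mu_iz|\qquad(|z|\le1).
\end{equation}

Fix $\zeta\in\mathbb T$ and let $r_i:=|1-p_i\zeta|+\beta_i$. If $r_i,r_k\le r$, then $|p_i-p_k|\le2r$ and $\beta_i<2r$. By~\eqref{eq:beta}, at most $2Mr$ of the $r_i$ are at most $r$. The $k$th smallest is therefore at least $k/(2M)$, and~\eqref{eq:dist} yields
\begin{equation}\label{eq:tau}
\sum_i\frac1{|1-\mu_i\zeta|}\le\tau:=6M(1+\log d).
\end{equation}

\emph{Step 2: truncating $F$ costs almost nothing.} Let $\mathcal K:=\{P/\chi_\mu:\deg P<d\}$. We first prove a Bernstein-type inequality for $\mathcal K$, of a kind familiar from model spaces~\cite{dyakonov}. Let $\Theta(z):=\prod_i(z-\bar\mu_i)/(1-\mu_iz)$. At $\zeta=\exp(\mathrm i\theta)$ we have $|\Theta|=1$ and $-\mathrm i\partial_\theta\Theta=|\Theta'|\Theta$, where
\[
|\Theta'(\zeta)|=\sum_i\frac{1-|\mu_i|^2}{|1-\mu_i\zeta|^2}\le2\tau .
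\]
For $f=P/\chi_\mu\in\mathcal K$, the function $g:=\Theta\bar f=\zeta^d\bar P/\chi_\mu$ on $\mathbb T$ has no negative frequencies. Hence
\[
0\le\int(-\mathrm i\partial_\theta g)\,\bar g\,\frac{d\theta}{2\pi}=\int|\Theta'||f|^2\frac{d\theta}{2\pi}-\sum_kk|f_k|^2,
\]
so $\sum_kk|f_k|^2\le2\tau\|f\|_2^2$. With $k_0:=\lceil4\tau\rceil\le n/(20\log n)$, this gives $\sum_{k\ge k_0}|f_k|^2\le\frac12\|f\|_2^2$. The space $\mathcal K$ is invariant under $f\mapsto(f-f(0))/z$, so we can iterate:
\begin{equation}\label{eq:decay}
\sum_{k\ge n}|f_k|^2\le2^{-\lfloor n/k_0\rfloor}\|f\|_2^2\le n^{-6}\|f\|_2^2 .
\end{equation}

Now take $(s_0,s)\in E$ and set $V(z):=\sum_{k=0}^ns_{n-k}z^k$. The coefficients of $\chi V$ of orders $d,\dots,n$ vanish. So $FV=\chi V/\chi_\mu$ agrees through order $n$ with some $f\in\mathcal K$. This $f$ satisfies $f_n=\sum_{j=0}^nF_js_j$ and $\sum_{k\le n}|f_k|^2\le9\|V\|_2^2$. By~\eqref{eq:decay}, $\|f\|_2^2\le18\|V\|_2^2$. Using~\eqref{eq:decay} again, together with~\eqref{eq:norms},
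\begin{equation}\label{eq:trunc}
\Big|s_0+\sum_{j=1}^nF_js_j\Big|\le5n^{-3}\big(|s_0|+3\sqrt n\,\|s\|_*\big).
\end{equation}

\emph{Step 3: an area integral.} Let $S(z):=\sum_{j=1}^ns_jz^{j-1}$ and let $dA$ be area measure on the unit disc. Orthogonality of the monomials gives
\[
\Big|\sum_{j=1}^nF_js_j\Big|=\Big|\frac1\pi\int F'(z)S(\bar z)\,dA\Big|\le\frac{\|s\|_*}\pi\int\frac{|F'(z)|}{(1-|z|)^{1/2}}\,dA .
\]
For $\zeta\in\mathbb T$ let $\omega(\zeta):=\sum_i\beta_i|1-\mu_i\zeta|^{-2}$. The product rule gives $|F'(z)|\le3\sum_i\beta_i|1-\mu_iz|^{-2}$. For $0\le r<1$ we have $|1-\mu_i\zeta|\le2|1-\mu_ir\zeta|$. Combining these with Cauchy's estimate,
\[
|F'(r\zeta)|\lesssim\min\{\omega(\zeta),\,1/(1-r)\}.
\]
Since $\int_0^\infty\min\{\omega,1/u\}u^{-1/2}du=4\sqrt\omega$, we obtain
\begin{equation}\label{eq:area}
\Big|\sum_{j=1}^nF_js_j\Big|\lesssim\|s\|_*\int_{\mathbb T}\sqrt{\omega(\zeta)}\,|d\zeta| .
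\end{equation}

\emph{Step 4: a covering argument.} Go through the closed discs with centers $p_i$ and radii $\beta_i$ in order of decreasing radius. Keep each disc that is disjoint from those already kept, and let $\mathcal I$ index the kept discs. By~\eqref{eq:beta}, $\sum_{i\in\mathcal I}\beta_i\le d/M$. Each index $k$ can be assigned to some $i\in\mathcal I$ with $\beta_k\le\beta_i$ and $|p_k-p_i|\le2\beta_i$. At most $2M\beta_i$ indices are assigned to $i$.

For every $p$, the set $\{\zeta\in\mathbb T:|1-p\zeta|\le r\}$ has length $\lesssim r$. So $U:=\bigcup_{i\in\mathcal I}\{\zeta\in\mathbb T:|1-p_i\zeta|\le4\beta_i\}$ has length $\lesssim d/M$. By~\eqref{eq:tau}, $\omega\le\tau$ everywhere. Outside $U$, \eqref{eq:dist} gives $|1-\mu_k\zeta|\ge|1-p_i\zeta|/6$ whenever $k$ is assigned to $i$. Therefore
\[
\sqrt{\omega(\zeta)}\lesssim\sum_{i\in\mathcal I}\frac{\sqrt M\,\beta_i}{|1-p_i\zeta|}\qquad(\zeta\notin U).
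\]
Since $\beta_i\ge1/n$, each function $1/|1-p_i\zeta|$ has integral $\lesssim\log n$ over $\mathbb T\setminus U$. Hence
\[
\int_{\mathbb T}\sqrt\omega\,|d\zeta|\lesssim\frac dM\sqrt\tau+\frac{d\log n}{\sqrt M}\lesssim\frac{d\log^2n}{\sqrt n}.
\]
Together with~\eqref{eq:trunc} and~\eqref{eq:area}, this proves~\eqref{eq:extrap} for a large enough universal $c_0$.
\end{proof}

\begin{proposition}[Backtesting]\label{prop:back}
Let $a_t\in[0,B]$ be any sequence, and let
\[
a_t^\circ:=a_t\,\mathbf 1\Big(\sum_{i=t-n}^{t-1}a_i\le(n+1)\varepsilon-B\Big).
\]
Then any $n+1$ consecutive terms of $a^\circ$ sum to at most $(n+1)\varepsilon$.
\end{proposition}

\begin{proof}
If the terms are not all zero, let $t$ index the last nonzero one. It is at most $B$. The earlier ones sum to at most $\sum_{i=t-n}^{t-1}a_i\le(n+1)\varepsilon-B$.
\end{proof}

\subsection{Results}

We now state the algorithm. Its inputs are the order $d$, the tolerance $\varepsilon$, a slack $\gamma\in[0,\varepsilon]$, a window length $n\le T/4$, and a forecaster $\hat f$. The forecaster is any Borel function of the last $n$ samples and the current feature, so it may include a training procedure. Its residuals are
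\[
R_t=R_t(Z):=y_t-\hat f(Z_{t-n:t-1},x_t).
\]
If $n<3$ or $\Lambda_{d,n}>1$, \emph{filtered RCPS} returns $\R$. Otherwise it proceeds as follows.
\begin{enumerate}
\item Compute the margin
\begin{equation}\label{eq:eta}
\eta:=\max_{T-2n<t\le T+1}\ \sup_{h\in\cH_{d,n}}\big|R_t(hZ)-R_t(Z)\big| .
\end{equation}
Because $h_0=1$, the unobserved label $y_{T+1}$ cancels in this expression.\footnote{As a supremum of a Borel function over a compact set, $\eta$ is universally measurable. Theorem~\ref{thm:valid} remains true if $\eta$ is replaced by any upper bound. If $\eta=\infty$, we return $\R$.}
\item For $T-n<t\le T+1$, compute the RCPS radius
\begin{equation}\label{eq:lambda}
\hat\lambda_t:=\inf\Big\{\lambda\ge0:\frac1n\sum_{i=t-n}^{t-1}\ell(|R_i|-\lambda)\le\varepsilon-\gamma\Big\}.
\end{equation}
\item Run the backtest
\begin{equation}\label{eq:test}
\sum_{t=T-n+1}^T\ell\big(|R_t|-\hat\lambda_t+2\eta\big)\le(n+1)\varepsilon-B .
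\end{equation}
If it holds, return the closed interval $C$ with center $\hat f(Z_{T-n+1:T},x_{T+1})$ and radius $\hat\lambda_{T+1}+2\eta$. Otherwise return $C=\R$.
\end{enumerate}

\begin{theorem}[Filtered RCPS, validity]\label{thm:valid}
For every choice of inputs, the following hold.
\begin{enumerate}
\item[(a)] If $Z$ has order $d$, then $\E\,\ell(y_{T+1},C)\le\varepsilon$.
\item[(b)] Suppose the algorithm is run with a fixed $n$ at every time $T\ge4n$, on an arbitrary sequence. Then any $n+1$ consecutive losses have average at most $\varepsilon$.
\end{enumerate}
\end{theorem}

The margin $\eta$ does the job of the discrepancy in~\cite{lee}, but it is a function of the observed data. It enlarges the set and leaves the risk bound unchanged.

The margin is explicit for a frozen forecaster whose residuals have order $d$. This includes any forecaster on a stationary process and any affine forecaster in Example~\ref{ex:lti}. In that case we run the algorithm on the scalar residual series with $\hat f=0$, and shift the output by the forecast. By duality, the margin is then
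\begin{equation}\label{eq:explicit}
\eta=\Lambda_{d,n}\max_{T-2n<t\le T+1}\big\|(R_{t-1},\dots,R_{t-n})\big\|_* .
\end{equation}
No system identification and no search over polynomials is involved.

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We may assume $n\ge3$ and $\Lambda_{d,n}\le1$. Fix a nonrandom $h\in\cH_{d,n}$. Let $\tilde R_t:=R_t(hZ)$ for $t>2n$. For $t>3n$, define $\tilde\lambda_t$ from $\tilde R$ as in~\eqref{eq:lambda}, and let $a_t:=\ell(|\tilde R_t|-\tilde\lambda_t)$.

We have $|\tilde R_i-R_i|\le\eta$ for $T-2n<i\le T+1$. Since $\ell$ is monotone, if $\lambda$ is feasible in~\eqref{eq:lambda} for one residual series, then $\lambda+\eta$ is feasible for the other. So for $T-n<t\le T+1$ we have $|\tilde\lambda_t-\hat\lambda_t|\le\eta$, and
\[
\ell\big(|R_t|-\hat\lambda_t-2\eta\big)\le a_t\le\ell\big(|R_t|-\hat\lambda_t+2\eta\big).
\]
If~\eqref{eq:test} fails, the loss is zero. If it holds, the right inequality shows that $a^\circ_{T+1}=a_{T+1}$, and the left inequality bounds the loss by $a_{T+1}$. In both cases
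\begin{equation}\label{eq:dom}
\ell(y_{T+1},C)\le a^\circ_{T+1}.
\end{equation}
The sequence $a^\circ$ does not depend on $T$. Taking $h=1$ and applying Proposition~\ref{prop:back} proves (b).

For (a), let $\chi Z$ be stationary and take $h=\chi q$ from Proposition~\ref{prop:filter}. Then $((hZ)_t)_{t>n}$ is stationary, and hence so is $(a_t^\circ)_{t>4n}$. Therefore
\[
\E\,a^\circ_{T+1}=\frac1{n+1}\,\E\sum_{t=T+1}^{T+n+1}a_t^\circ\le\varepsilon
\]
by Proposition~\ref{prop:back}, and~\eqref{eq:dom} completes the proof.
\end{proof}

\section{Efficiency of Filtered Risk-Controlling Prediction Sets}\label{sec:eff}

Validity alone could be achieved by always returning $\R$. In this section, we show that under white noise filtered RCPS nearly matches an oracle that knows both the dynamics and the noise law. We use the miscoverage loss, with $\varepsilon,\delta\in(0,1)$, $T\ge12$ and $n=\lfloor T/4\rfloor$.

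\subsection{Preliminaries}

\begin{definition}[White noise and oracle intervals]\label{def:white}
The vectors $w_t\in\R^D$ are iid. Their coordinates are independent and centered, with variance one and sub-Gaussian norm at most $K$. The innovation is $e_t:=\sigma v^\top w_t$, where $\sigma>0$ and $\|v\|_2=1$, and $|e_t|$ has a density bounded by $L/\sigma$. We take $K,L\ge1$. Let
\[
G(\lambda):=\PP(|e_t|>\lambda),\qquad Q(a):=\inf\{\lambda:G(\lambda)\le a\}.
\]
The \emph{oracle interval} $C^\star_a$ is the closed interval with center $y_{T+1}-e_{T+1}$ and radius $Q(a)$.
\end{definition}

Write $\cL:=\log(8DT/\delta)$. Our target is the pair of inclusions
\begin{equation}\label{eq:sandwich}
C^\star_\varepsilon\subseteq C\subseteq C^\star_{\varepsilon-2\gamma}.
\end{equation}
Suppose the oracle center is determined by the past and $e_{T+1}$ is independent of the past. Then~\eqref{eq:sandwich} implies that the conditional miscoverage given the past lies in $[\varepsilon-2\gamma,\varepsilon]$.

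\begin{proposition}[Admissible filters barely move white noise]\label{prop:noise}
With probability at least $1-\delta/4$, for all $n<t\le T+1$ and all $h\in\cH_{d,n}$,
\[
\|(hw)_t-w_t\|_2\lesssim\Lambda_{d,n}K\sqrt{D\cL}.
\]
\end{proposition}

\begin{proof}
Let $s$ be one coordinate of $(w_{t-1},\dots,w_{t-n})$. For fixed $z$, the quantity $(1-|z|)^{1/2}\sum_js_jz^{j-1}$ is a linear form in $s$ whose coefficients have norm at most one. Moving $z$ by $n^{-2}$ changes it by at most $2\max_j|s_j|$. Apply the sub-Gaussian tail bound to each $s_j$ and to each point of a net of size $O(n^4)$. A union bound over times and coordinates gives $\|s\|_*\lesssim K\sqrt\cL$. The claim now follows from the definition of $\cH_{d,n}$.
\end{proof}

\begin{proposition}[Accurate residuals give oracle intervals]\label{prop:sandwich}
Let $\tau:=\sqrt{\cL/(2n)}$ and $\zeta\ge0$. Suppose that $\Lambda_{d,n}\le1$ and $2\tau+6L\zeta+1/n\le\gamma<\varepsilon/2$. On an event of probability at least $1-\delta/2$, the condition
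\begin{equation}\label{eq:close}
|R_t(hZ)-e_t|\le\sigma\zeta\qquad\text{for all }h\in\cH_{d,n}\text{ and }T-2n<t\le T+1
\end{equation}
implies~\eqref{eq:sandwich}.
\end{proposition}

\begin{proof}
For $T-n<t\le T+1$, let $\hat G_t$ be the empirical version of $G$ based on $e_{t-n:t-1}$. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart} states that $\PP(\sup|\hat G_t-G|>\tau)\le2\exp(-2n\tau^2)$. So with probability at least $1-\delta/2$, all these suprema are at most $\tau$. Let $\lambda_t$ be the radius~\eqref{eq:lambda} computed from $e$. Since $G$ is continuous, $|G(\lambda_t)-(\varepsilon-\gamma)|\le\tau$. In particular $\lambda_t\ge\underline\lambda:=Q(\varepsilon-\gamma+\tau)$.

Because $1\in\cH_{d,n}$, condition~\eqref{eq:close} gives $|R_t-e_t|\le\sigma\zeta$, $|\hat\lambda_t-\lambda_t|\le\sigma\zeta$ and $\eta\le2\sigma\zeta$. A nonzero term in~\eqref{eq:test} therefore requires $|e_t|>\underline\lambda-6\sigma\zeta$. As $G$ is $(L/\sigma)$-Lipschitz, the number of such terms is at most
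\[
n\hat G_{T+1}(\underline\lambda-6\sigma\zeta)\le n(\varepsilon-\gamma+2\tau+6L\zeta)\le n\varepsilon-1 .
\]
So the backtest passes. The center of $C$ is within $\sigma\zeta$ of the oracle center. Hence $C$ lies between the intervals around the oracle center with radii $\lambda_{T+1}-2\sigma\zeta$ and $\lambda_{T+1}+6\sigma\zeta$. Finally, $G$ is at most $\varepsilon$ at the first radius and exceeds $\varepsilon-2\gamma$ at the second.
\end{proof}

\subsection{Results}

We first consider a frozen forecaster that is correct, so that its residuals are the innovations.

\begin{theorem}[Filtered RCPS, frozen forecaster]\label{thm:frozen}
Let $D=1$, $y_t=e_t$ and $\hat f=0$, so that $\eta$ is given by~\eqref{eq:explicit}. There is a universal constant $c_1$ such that, if
\[
c_1KL\,\frac{d\log^2(T)\sqrt\cL}{\sqrt T}\le\gamma<\frac\varepsilon2,
\]
then~\eqref{eq:sandwich} holds with probability at least $1-\delta$.
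\end{theorem}

\begin{proof}
Proposition~\ref{prop:noise} gives~\eqref{eq:close} with $\zeta\lesssim\Lambda_{d,n}K\sqrt\cL$. For large $c_1$, the hypotheses of Proposition~\ref{prop:sandwich} hold.
\end{proof}

Next we learn the dynamics from the same trajectory. Let $\hat f$ be the least squares forecaster $\hat\theta_t^\top x_t$, where $\hat\theta_t$ is the minimum norm minimizer of $\sum_{s=t-n}^{t-1}(y_s-\theta^\top x_s)^2$.

\begin{theorem}[Filtered RCPS, learned dynamics]\label{thm:ls}
Suppose that
\[
\xi_{t+1}=A\xi_t+\Gamma w_t,\qquad x_t=\Phi\xi_t,\qquad y_t=\theta^\top x_t+e_t+b_t,
\]
where $A\in\R^{D\times D}$ and $\rho(A)\le1$. The parameters $\Gamma,\Phi,\theta$, the initial state $\xi_1$ and the bias sequence $b$ are arbitrary. There is a universal constant $c_2$ such that, if
\[
\frac{L\,(dDK\cL)^{c_2}}{\sqrt T}\le\gamma<\frac\varepsilon2,
\]
then~\eqref{eq:sandwich} holds with probability at least $1-\delta-\PP(\max_{t\le T+1}|b_t|>\sigma/T)$.
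\end{theorem}

The bound involves no stability margin, controllability Gramian or eigenvector condition number. The main difficulty is that the margin~\eqref{eq:eta} refits least squares for every admissible filter, and a filter can change a marginally stable state by a large amount. We show that the residual is nevertheless stable.

\begin{proof}
Throughout, $P$ denotes a quantity bounded by a universal power of $dDK\cL$, and it may change from line to line. For large $c_2$, the hypothesis makes $n$ larger than each of the finitely many such quantities below. In particular $\Lambda_{d,n}\le1$. By Proposition~\ref{prop:sandwich}, it suffices to prove~\eqref{eq:close} with $\zeta=P/\sqrt n$, outside an event of probability $\delta/2$, when $\max_t|b_t|\le\sigma/T$.

\emph{Step 1: the filtered system.} For $h\in\cH_{d,n}$, mark filtered sequences with a tilde. For $s>n$,
\[
\tilde\xi_{s+1}=A\tilde\xi_s+\Gamma(w_s+u_s),\qquad\tilde x_s=\Phi\tilde\xi_s,\qquad\tilde y_s=\theta^\top\tilde x_s+e_s+u_s',
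\]
where $u:=(h-1)w$ and $u':=\sigma v^\top u+hb$. Note that $\|h\|_1\le2\sqrt n$. On the event of Proposition~\ref{prop:noise}, uniformly in $h$ and $s$,
\[
\|u_s\|_2\le\nu,\qquad|u_s'|\le\sigma\nu,\qquad\nu:=P/\sqrt n .
\]
We use nothing else about $h$.

\emph{Step 2: blocks.} Fix an integer $J\le P$ with $J\ge16n\nu^2$ and $J\ge cK^4D^2\cL$, for a large universal $c$. Let $m_0:=\lceil c_0^2D^2\cL^4\rceil$. Fix $T-2n<t\le T+1$ and let $W:=\{t-n,\dots,t-1\}$.

While the remaining part of $W$ has length $N\ge2Jm_0$, remove its last $\lfloor N/2\rfloor$ times and call them a block. This gives $O(\log n)$ blocks and an initial segment of length at most $P$. Each block $I$ is preceded by at least $|I|$ times in $W$.

For a block $I$, let $m:=\lfloor|I|/J\rfloor\ge m_0$, so that $\Lambda_{D,m}\le1$. Apply Proposition~\ref{prop:filter} to $\det(\mathrm{Id}-zA)$. We obtain a nonrandom $H\in\cH_{D,m}$ with
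\[
\|H-1\|_2\le P/\sqrt{|I|},\qquad\|H\|_1\le P,\qquad\sum_{i=0}^mH_iA^{m-i}=0,
\]
where the last identity follows from Cayley--Hamilton. Let $g_s:=\Delta^\top\tilde\xi_s$ for any $\Delta\in\R^D$. Unrolling the dynamics for $m$ steps gives, for $s\in I\cup\{t\}$,
\begin{equation}\label{eq:unroll}
(Hg)_s=(\alpha*w)_s+(\alpha*u)_s,\qquad(\alpha*w)_s:=\sum_{j=1}^m\alpha_j^\top w_{s-j},
\end{equation}
where $\alpha_j^\top:=\Delta^\top\sum_{i<j}H_iA^{j-1-i}\Gamma$. As $\Delta$ varies, $\alpha$ ranges over a nonrandom subspace $\mathcal A$ of dimension at most $D$. We extend $\alpha$ and $H-1$ by zero outside $\{1,\dots,m\}$.

\emph{Step 3: concentration.} With probability at least $1-\delta/4$, the following hold for every $t$, every block $I$, every $\alpha\in\mathcal A$ and every $k\in W$:
\begin{align}
&\|\alpha*w\|_I^2\ge\tfrac12|I|\,\|\alpha\|_2^2,&&|\langle\alpha*w,e\rangle_I|\le\sigma P\sqrt{|I|}\,\|\alpha\|_2,\label{eq:quad}\\
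&\Big\|\sum_{s\in I}\alpha_{s-k}e_s\Big\|_2\le\sigma P\|\alpha\|_2,&&\Big|\sum_{s\in I}(H-1)_{s-k}e_s\Big|\le\sigma P\|H-1\|_2,\label{eq:lin}\\
&|(\alpha*w)_t|\le P\|\alpha\|_2,&&|e_k|\le\sigma P.\label{eq:point}
\end{align}
To see this, fix an orthonormal basis of $\mathcal A$ and take a union bound over $\mathrm{poly}(D,T)$ events. For basis vectors, \eqref{eq:lin} and~\eqref{eq:point} are sub-Gaussian tail bounds for fixed linear forms. They extend to $\mathcal A$ at the cost of a factor $\sqrt D$.

For~\eqref{eq:quad}, stack the noise into one vector $w$. The Hanson--Wright inequality~\cite{rv} states that, for a fixed matrix $X$, with probability at least $1-2\exp(-r)$,
\[
|w^\top Xw-\operatorname{tr}X|\lesssim K^2\big(\|X\|_F\sqrt r+\|X\|_{\mathrm{op}}\,r\big).
\]
For a unit vector $\alpha$, the map $w\mapsto(\alpha*w)|_I$ has operator norm at most $\sqrt m$ and Frobenius norm $\sqrt{|I|}$. So for basis vectors $\alpha,\alpha'$, the form $\langle\alpha*w,\alpha'*w\rangle_I$ deviates from its mean $|I|\langle\alpha,\alpha'\rangle$ by $\lesssim K^2(\sqrt{m|I|\cL}+m\cL)$. By the choice of $J$, this deviation is at most $|I|/(2D)$, which gives the first bound. The form $\langle\alpha*w,e\rangle_I$ has mean zero, because $(\alpha*w)_s$ involves only times before $s$. Its matrix has Frobenius norm at most $\sigma\sqrt{|I|}$, which gives the second bound.

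\emph{Step 4: two deterministic consequences.} We claim that, for every $h$ and $\Delta$,
\begin{equation}\label{eq:two}
|g_t|\le\frac P{\sqrt n}\|g\|_W,\qquad|\langle g,e\rangle_W|\le\sigma P\|g\|_W .
\end{equation}
Since $m\nu^2\le1/16$, we have $|(\alpha*u)_s|\le\|\alpha\|_2/4$. By~\eqref{eq:unroll} and~\eqref{eq:quad},
\[
\Big(\frac1{\sqrt2}-\frac14\Big)\sqrt{|I|}\,\|\alpha\|_2\le\|Hg\|_I\le\|H\|_1\|g\|_W,
\]
so $\|\alpha\|_2\le P\|g\|_W/\sqrt{|I|}$. The latest block has length $\lfloor n/2\rfloor$. For this block, write
\[
g_t=(\alpha*w)_t+(\alpha*u)_t-((H-1)g)_t .
\]
The first claim follows from~\eqref{eq:point} and Cauchy--Schwarz.

For the second claim, write on each block
\[
\langle g,e\rangle_I=\langle\alpha*w,e\rangle_I+\sum_ku_k^\top\sum_{s\in I}\alpha_{s-k}e_s-\sum_kg_k\sum_{s\in I}(H-1)_{s-k}e_s .
\]
Here $k$ ranges over at most $2|I|$ times, all in $W$. By~\eqref{eq:quad} and~\eqref{eq:lin}, the three terms are at most
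\[
\sigma P\sqrt{|I|}\,\|\alpha\|_2,\qquad\sigma P|I|\,\nu\|\alpha\|_2,\qquad\sigma P\sqrt{|I|}\,\|H-1\|_2\|g\|_W
\]
in absolute value. Each of these is at most $\sigma P\|g\|_W$. The initial segment contributes at most $\sigma P\|g\|_W$ by~\eqref{eq:point} and Cauchy--Schwarz. Summing over the blocks proves~\eqref{eq:two}.

\emph{Step 5: least squares.} Let $\tilde\theta$ be the least squares fit to the filtered data on $W$, and take $g_s=(\tilde\theta-\theta)^\top\tilde x_s$. The normal equations and~\eqref{eq:two} give
\[
\|g\|_W^2=\langle g,e+u'\rangle_W\le\sigma(P+\nu\sqrt n)\|g\|_W .
\]
Hence $\|g\|_W\le\sigma P$ and $|g_t|\le\sigma P/\sqrt n$. Since $R_t(hZ)-e_t=u_t'-g_t$, this proves~\eqref{eq:close}.
\end{proof}

\begin{example}[Non-explosive LTI, continued]
For a fully observed system, take $x_t=\xi_t$, let $y_t$ be a coordinate of $\xi_{t+1}$, and set $b=0$.

For a partially observed system in innovations form,
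\[
\xi'_{t+1}=A'\xi'_t+K_0e_t,\qquad y_t=c^\top\xi'_t+e_t,\qquad\rho(A')\le1,\quad\rho(A'-K_0c^\top)<1,
\]
let $x_t$ consist of the last $k$ outputs, and append $x_t$ to the state. Then $b_t=c^\top(A'-K_0c^\top)^k\xi'_{t-k}$. For a fixed system and initial state, $\E\|\xi'_t\|_2$ grows at most polynomially. So $k=O(\log(T/\delta))$ gives $\max_t|b_t|\le\sigma/T$ with probability $1-\delta$. Thus filtered RCPS matches the interval around the steady-state Kalman predictor at rate $\tilde O(T^{-1/2})$. If $d\ge\dim\xi'$, it remains exactly valid when $e$ is replaced by any stationary process.
\end{example}

\section{Limits of Exact Risk Control}\label{sec:lower}

In this section, we show that the rate in Theorem~\ref{thm:frozen} and the restriction $|p_i|\le1$ are necessary for every algorithm.

\subsection{Preliminaries}

We consider scalar processes and the miscoverage loss. A predictor is any measurable, possibly randomized, map from $y_{1:T}$ to a Borel set $C$, whose Lebesgue measure we denote by $|C|$. Let $\PP_0$ be the law of iid $N(0,1)$ data and let $\varphi$ be the standard normal density. Let $z_\varepsilon>0$ satisfy $\int_{-z_\varepsilon}^{z_\varepsilon}\varphi=1-\varepsilon$.

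\begin{definition}
For $\kappa,\delta\ge0$, a predictor is \emph{$(\kappa,\delta)$-efficient} if $\PP_0(|C|\le2z_\varepsilon+\kappa)\ge1-\delta$.
\end{definition}

\subsection{Results}

\begin{theorem}[The price of validity]\label{thm:lower}
Fix $\varepsilon\in(0,1)$, and let $C$ be $(\kappa,\delta)$-efficient.
\begin{enumerate}
\item[(a)] Suppose $C$ has miscoverage at most $\varepsilon$ for every process of order $d\ge2$. Then
\[
\kappa+\delta\ge c_\varepsilon\min\{1,d/\sqrt T\},
\]
where $c_\varepsilon>0$ depends only on $\varepsilon$.
\item[(b)] Fix $\rho>1$. Suppose $C$ has miscoverage at most $\varepsilon$ whenever $y_t-\rho y_{t-1}$ is stationary. Then $\kappa+\delta\ge c_{\varepsilon,\rho}>0$ for every $T$.
\end{enumerate}
\end{theorem}

Take $\delta=1/T$ in Theorem~\ref{thm:frozen}. Then filtered RCPS achieves $\kappa=O_\varepsilon(d\log^{5/2}(T)/\sqrt T)$ whenever this quantity is small. So the minimax excess length is $d/\sqrt T$ up to logarithms, and validity is compatible with oracle length up to order $d\approx\sqrt T$ and no further.

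\begin{proof}
(a) We use the second moment method for mixtures~\cite{ingster}. Let $k:=\min\{\lfloor d/2\rfloor,\lfloor\sqrt T\rfloor\}$, and let $N\le2T$ be the smallest multiple of $k$ that exceeds $T$. Let $a:=ck/\sqrt N\le c$, where $c\in(0,1)$ will be chosen depending on $\varepsilon$.

Split the frequencies $\pi(l-\frac12)/N$, $l=1,\dots,N$, into $k$ groups of equal size. Draw one frequency $\omega_i$ uniformly from each group, independently. With $s_t$ iid $N(0,1)$, set
\[
v_j:=\frac1k\sum_{i=1}^k\cos(\omega_ij),\qquad y_t:=s_t+a\tanh(s_{T+1})\,v_{T+1-t}.
\]
Given the frequencies, the filter $\prod_i(1-2z\cos\omega_i+z^2)$ annihilates the second term, so $y$ has order $d$. Hence $C$ has coverage at least $1-\varepsilon$ under the law $\mathbf Q$ of $y_{1:T+1}$.

Let $\nu$ be the law of $y_{T+1}=s_{T+1}+a\tanh s_{T+1}$. We first show that $\mathbf Q$ is close to the product law $\mathbf Q_0:=N(0,I_T)\otimes\nu$. Condition on $y_{T+1}$. This fixes $b:=a\tanh s_{T+1}$, and the past is then a marginal of the mixture $\E_vN(bv,I_{N-1})$, where $v=(v_1,\dots,v_{N-1})$. The $\chi^2$-divergence of this mixture from $N(0,I_{N-1})$ is $\E\exp(b^2\langle v,v'\rangle)-1$, where $v'$ is an independent copy of $v$. Any two of our frequencies satisfy
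\[
\sum_{j=1}^{N-1}\cos(\omega j)\cos(\omega'j)=\frac N2\mathbf 1(\omega=\omega')-\frac12 .
\]
So $b^2\langle v,v'\rangle=\vartheta(X-\E X)$, where $X\sim\mathrm{Bin}(k,k/N)$ counts the shared frequencies and $\vartheta:=b^2N/(2k^2)\le c^2/2$. The binomial moment generating function bounds the divergence by
\[
\exp(\vartheta^2k^2/N)-1\le2\vartheta^2k^2/N\le(ca)^2 .
\]
Therefore $\|\mathbf Q-\mathbf Q_0\|_{\mathrm{TV}}\le ca$.

Next we show that $\nu$ is harder to cover than $N(0,1)$. Take $c$ small enough that $(1+c)\varphi(z_\varepsilon)\le\varphi(z_\varepsilon/2)$. For any Borel set $C$ of finite measure, the substitution $y=s+a\tanh s$ gives
\[
\nu(C)-\varphi(z_\varepsilon)|C|\le\int\big[\varphi(s)-\varphi(z_\varepsilon)(1+a\operatorname{sech}^2s)\big]_+ds\le1-\varepsilon-2z_\varepsilon\varphi(z_\varepsilon)-c'a,
\]
where $c':=\varphi(z_\varepsilon)\int_{-z_\varepsilon/2}^{z_\varepsilon/2}\operatorname{sech}^2s\,ds$. By efficiency, the coverage under $\mathbf Q_0$ is at most $\delta+1-\varepsilon+\kappa-c'a$. Comparing with $\mathbf Q$ gives $\kappa+\delta\ge(c'-c)a$. Taking $c\le c'/2$ proves (a).

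(b) Let $y_t:=s_t+b\rho^{t-T-1}$, where $b\sim N(0,(\rho^2-1)/2)$ is independent of $s$. Then $y_t-\rho y_{t-1}$ is stationary. Let
\[
r:=\frac{\rho^2-1}2\sum_{j=1}^T\rho^{-2j}\le\frac12 .
\]
The likelihood ratio of $y_{1:T}$ with respect to $\PP_0$ has second moment $(1-r^2)^{-1/2}\le2$. By Cauchy--Schwarz, the event $|C|>2z_\varepsilon+\kappa$ has probability at most $\sqrt{2\delta}$. Given the past, $y_{T+1}$ is Gaussian with variance
\[
1+\frac{\rho^2-1}{2(1+r)}\ge\varsigma^2:=1+\frac{\rho^2-1}3 .
\]
Validity therefore requires
\[
1-\varepsilon\le\sqrt{2\delta}+\int_{|s|\le(z_\varepsilon+\kappa/2)/\varsigma}\varphi(s)\,ds .
\]
The right side is continuous in $(\kappa,\delta)$, does not depend on $T$, and is less than $1-\varepsilon$ at $(0,0)$. This proves (b).
\end{proof}

\section{Discussion}

We have shown that one trajectory suffices for exact, fixed-time risk control on every non-explosive linear system with stationary disturbances. For these systems, what decides whether validity is compatible with efficiency is the absence of explosive modes and the size of $d^2/T$. Mixing plays no role. Lee and Matni~\cite{lee} also ask for a single algorithm with both online and offline guarantees. Filtered RCPS controls the time-averaged loss on all sequences, the marginal risk on processes of order $d$, and the conditional risk on linear systems driven by white noise.

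Several limitations remain. When the backtest fails, the algorithm returns the whole line, and we have bounded the probability of this only under white noise. The margin is explicit for frozen forecasters, but we do not give a polynomial-time method to compute it for least squares. The lower bound in Theorem~\ref{thm:lower}(a) uses an initial state that is correlated with the disturbances. Our model allows this, but the price could be smaller if the two are assumed independent. Finally, adaptive control inputs generally take a trajectory outside the class of order-$d$ processes, and extending exact validity to that setting is open.

\end{document}
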